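# A short optimality proof for pooling correlated estimators with convergent, unit-sum weights

Claude

*Autonomous unpublished manuscript*

**Summary.** Huch et al. (2024) pool correlated, vector-valued estimators of a causal effect and show that their meta-estimator has the least asymptotic variance among unbiased linear combinations. Their argument passes through an oracle estimator and the Gauss–Markov theorem. We give a proof that consists of Slutsky's lemma and one covariance calculation. It assumes joint asymptotic normality with a nonsingular, consistently estimated covariance matrix, and it covers all data-dependent weights that sum to the identity and converge in probability to constants. The original statement does not spell out these two conditions on the weights. We show that the conclusion fails if either is dropped, even for exactly unbiased estimators. The covariance idea is classical, and the saving over the shortest previously available argument, which completes a square, is small.

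**Key words:** Asymptotic efficiency; Data integration; Generalized least squares; Meta-analysis.

## 1. Introduction

Micro-randomized trials are used to estimate causal excursion effects of mobile health interventions (Boruvka et al., 2018). When related trials are available, an analyst may have several estimators of the same effect vector. These estimators share data, so an efficient rule for pooling them has to account for their correlation.

Huch et al. (2024) propose such a rule, which they call the meta-estimator. Their main result (Theorem 3) states that it minimizes the asymptotic variance among unbiased linear combinations whose weights may depend on the estimated covariance matrix. The argument outlined in their Section 4.2 has three parts. A proposition on block matrices shows that the estimator exists, the Gauss–Markov theorem (Aitken, 1935) shows that an oracle version is optimal, and an equivalence argument transfers the conclusion from the oracle to the meta-estimator.

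The same rule appears in minimum distance estimation (Newey and McFadden, 1994, Theorem 5.2) and in sensor fusion (Li et al., 2003). The closest work is Lavancier and Rochet (2016), whose Equation (11) includes the meta-estimator as a special case. They compute the variance of the oracle, prove its optimality by completing a square (their Equation (10)), and bound the distance from the estimator to the oracle. Replacing their last step with Slutsky's lemma gives the shortest earlier proof that we know of.

Here, we compute a single quantity: the limiting covariance between the meta-estimator and an arbitrary linear function of the inputs. One choice of that function gives the variance of the meta-estimator, and a second gives its optimality. No oracle comparison or quoted optimality theorem is needed. The underlying idea, that an efficient estimator is uncorrelated with its difference from a competitor, goes back to Fisher (1925); see also Rao (1973, Section 5a) and Hausman (1978).

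The resulting proof is simpler than the oracle arguments. Against the completed square, however, it only merges two matrix calculations into one, and we do not claim that it is essentially simpler than that argument.

Section 2 sets out the assumptions, and Section 3 states the theorem. Section 4 shows that neither condition on the weights can be removed. Section 5 concludes, and Web Appendix A contains the complete proofs.

## 2. Preliminaries

This section defines the meta-estimator and the class of its competitors. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semidefinite.

### 2.1 Problem setup

Let $\hat\theta\in\mathbb R^{Jd}$ stack $J\ge2$ estimators of $\beta\in\mathbb R^d$, computed from a sample of size $n$. Write
$$K=1_J\otimes I_d,\qquad Z_n=\sqrt n\,(\hat\theta-K\beta),$$
so that $K$ is a column of $J$ identity matrices.

**Assumption 1.** (*Joint Normality*) $Z_n\xrightarrow{d}Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $\hat\Sigma$ is a symmetric matrix with $\hat\Sigma\xrightarrow{p}\Sigma$.

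This is the setting of Huch et al. (2024), in which $\hat\theta$ solves stacked estimating equations and $\hat\Sigma$ is the sandwich estimator. The dependence between $\hat\Sigma$ and $\hat\theta$ is unrestricted.

### 2.2 Meta-estimator

Define
$$\Lambda=\Sigma^{-1},\qquad \Omega=(K^\top\Lambda K)^{-1},\qquad W=\Omega K^\top\Lambda .$$
The matrix $K^\top\Lambda K$ is the sum of the $d\times d$ blocks of $\Lambda$. It is invertible because $(Kx)^\top\Lambda(Kx)>0$ for $x\ne0$.

Define $\hat\Lambda$, $\hat\Omega$, and $\hat W$ from $\hat\Sigma$ in the same way. If $\hat\Sigma$ is not positive definite, an event whose probability tends to zero, take $\hat\Lambda=I_{Jd}$. By construction,
$$WK=\hat WK=I_d. \tag{1}$$
The meta-estimator is $\hat\beta=\hat W\hat\theta=(1_J^\top\otimes\hat\Omega)\hat\Lambda\hat\theta$.

### 2.3 Competing estimators

A competitor has the form $B\hat\theta$, where the $d\times Jd$ matrix $B$ may depend on $n$, on $\hat\Sigma$, and on any other part of the data. We require the following of $B$.

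**Assumption 2.** (*Unit Sum*) $BK=I_d$; that is, the $J$ blocks of $B$ add up to the identity.

**Assumption 3.** (*Convergent Weights*) $B\xrightarrow{p}B_0$ for some constant matrix $B_0$.

Assumption 2 is unbiasedness in the sense of the Gauss–Markov theorem: $B$ maps $K\beta$ to $\beta$ for every $\beta$. Assumption 3 holds for fixed weights and for every function of $\hat\Sigma$ that is continuous at $\Sigma$.

## 3. Optimality of the meta-estimator

This section states Theorem 3 of Huch et al. (2024) with its conditions made explicit and with the case of equality added.

**Theorem 1.** *Let Assumption 1 hold, and consider the estimators $B\hat\theta$ whose weights satisfy Assumptions 2 and 3.*

*(a) Each of them satisfies $\sqrt n\,(B\hat\theta-\beta)\xrightarrow{d}N(0,V_B)$ with $V_B\succeq\Omega$. Equality holds if and only if $B_0=W$.*

*(b) The meta-estimator belongs to this class and attains the minimum asymptotic variance,*
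$$\tfrac1n\,\Omega=\tfrac1n\,(1_J^\top\otimes\Omega)\,\Lambda\,(1_J\otimes\Omega).$$

*(c) $(1_J^\top\otimes\hat\Omega)\,\hat\Lambda\,(1_J\otimes\hat\Omega)=\hat\Omega\xrightarrow{p}\Omega$.*

The proof, given in Web Appendix A.1, rests on the identity $\operatorname{Cov}(CZ,WZ)=CK\Omega$. In words, the covariance of a linear combination with the meta-estimator depends only on the sum of its weights. The meta-estimator's own weights sum to the identity, so its variance is $\Omega$. A competitor differs from it by a combination whose weights sum to zero, so the difference is uncorrelated noise.

## 4. Conditions on the weights

This section shows that Assumptions 2 and 3 are needed for the result itself. One might read the original statement as covering every exactly unbiased estimator $B\hat\theta$ with $B$ a function of $\hat\Sigma$. Under that reading, it is false.

**Proposition 1.** *There is a location model with $J=2$ and $d=1$ in which the sample means $\hat\theta$ and their sandwich estimator $\hat\Sigma$ satisfy Assumption 1, and in which the following two estimators exist. Each has the form $B\hat\theta$ with $B$ a fixed function of $\hat\Sigma$, and each is exactly unbiased for all $n$ and $\beta$.*

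*(a) The first satisfies Assumption 3 and has asymptotic variance $(1-\beta)^2\,\Omega/n$, which is less than $\Omega/n$ for $0<\beta<2$.*

*(b) The second satisfies Assumption 2 and has asymptotic variance $(2-4/\pi)\,\Omega/n<\Omega/n$ for every $\beta$.*

As in Theorem 1, the asymptotic variance is $1/n$ times the variance of the limit law of $\sqrt n\,(B\hat\theta-\beta)$. The proof appears in Web Appendix A.2. Both examples use a known, skewed error distribution, for which the sample variance carries information about the error in the sample mean. The first is a control-variate construction. Lavancier and Rochet (2016, Section 2.3) give other reasons for imposing Assumption 2.

**Remark 1.** The dependence between $B$ and $\hat\theta$ is essential to these examples. Suppose that $\hat\theta$ has mean $K\beta$ and variance $\Sigma/n$. Let $B$ be square integrable and independent of $\hat\theta$, with a law that does not depend on $\beta$. Unbiasedness for all $\beta$ then gives $(\mathbb EB)K=I_d$. Conditioning on $\hat\theta$ and applying Theorem 1(a) to the fixed matrix $\mathbb EB$ yields
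$$n\operatorname{Var}(B\hat\theta)\succeq(\mathbb EB)\,\Sigma\,(\mathbb EB)^\top\succeq\Omega .$$
Thus the lower bound holds for such weights without Assumptions 2 and 3.

## 5. Discussion

Under Assumptions 1–3, the variance and the optimality of the meta-estimator follow from the same covariance identity. Equivalence with the oracle $W\hat\theta$ is not used, but it is an immediate by-product, since $\sqrt n\,(\hat\beta-W\hat\theta)=(\hat W-W)Z_n\xrightarrow{p}0$. For implementation, part (c) shows that standard errors can be read directly from $\hat\Omega/n$.

There appears to be little room for further shortening, because Theorem 1 contains the Gauss–Markov theorem for every full-rank design and every positive definite error covariance (Web Appendix A.3). Any self-contained proof must therefore prove that theorem as well.

## References

Aitken, A. C. (1935). On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh* **55**, 42–48.

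Boruvka, A., Almirall, D., Witkiewitz, K., and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association* **113**, 1112–1121.

Fisher, R. A. (1925). Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society* **22**, 700–725.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* **46**, 1251–1271.

Huch, E., Nahum-Shani, I., Potter, L., Lam, C., Wetter, D. W., and Dempsey, W. (2024). Data integration methods for micro-randomized trials. arXiv:2403.13934.

Lavancier, F. and Rochet, P. (2016). A general procedure to combine estimators. *Computational Statistics & Data Analysis* **94**, 175–192. Numbering follows arXiv:1401.6371.

Li, X. R., Zhu, Y., Wang, J., and Han, C. (2003). Optimal linear estimation fusion, Part I: Unified fusion rules. *IEEE Transactions on Information Theory* **49**, 2192–2208.

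Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume IV, Chapter 36. Elsevier.

Rao, C. R. (1973). *Linear Statistical Inference and Its Applications*, 2nd edition. Wiley.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Web Appendix A: Proofs

We use two standard facts (van der Vaart, 1998, Theorem 2.3 and Lemma 2.8).

- *Continuous mapping.* Convergence in probability or in distribution is preserved by a measurable map that is almost surely continuous at the limit.
- *Slutsky's lemma.* If $Z_n\xrightarrow{d}Z$ and $B\xrightarrow{p}B_0$ with $B_0$ constant, then $BZ_n\xrightarrow{d}B_0Z$. Adding an $o_p(1)$ term does not change the limit.

### A.1 Proof of Theorem 1

By Assumption 2 and Slutsky's lemma, every estimator in the class satisfies
$$\sqrt n\,(B\hat\theta-\beta)=BZ_n\xrightarrow{d}B_0Z,\qquad\text{with } B_0K=I_d .$$
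Matrix inversion is continuous, so $\hat\Omega\xrightarrow{p}\Omega$ and $\hat W\xrightarrow{p}W$. By (1), the meta-estimator is therefore in the class, with limit $WZ$.

For any constant matrix $C$ with $Jd$ columns,
$$\operatorname{Cov}(CZ,WZ)=C\,\Sigma\,\Lambda K\Omega=CK\Omega .$$
Taking $C=W$ gives $\operatorname{Var}(WZ)=\Omega$. Taking $C=B_0-W$, for which $CK=0$, shows that the two terms of $B_0Z=WZ+(B_0-W)Z$ are uncorrelated. Hence
$$V_B=\Omega+\operatorname{Var}\{(B_0-W)Z\}\succeq\Omega .$$
Because $\Sigma$ is positive definite, equality holds exactly when $B_0=W$.

Finally, the Kronecker expressions in (b) and (c) are $WK\Omega$ and $\hat WK\hat\Omega$, which equal $\Omega$ and $\hat\Omega$ by (1). ∎

### A.2 Proof of Proposition 1

Let $\xi_{ij}$, for $i\le n$ and $j=1,2$, be independent Bernoulli$(1/4)$ variables. We observe
$$Y_{i1}=\beta+(\xi_{i1}-\tfrac14),\qquad Y_{i2}=\beta-(\xi_{i2}-\tfrac14).$$
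Let $\hat\theta$ be the pair of sample means. Its sandwich estimator $\hat\Sigma$ is the empirical covariance matrix with divisor $n$. Assumption 1 holds with $\Sigma=vI_2$, where $v=3/16$, and so $\Omega=v/2$.

Write $\hat p_j=n^{-1}\sum_i\xi_{ij}$ and $D_j=\hat\Sigma_{jj}-v$. Since $\hat\Sigma_{jj}=\hat p_j(1-\hat p_j)$, we have $D_j=(\hat p_j-\frac14)(\frac34-\hat p_j)$. It follows that
$$\sqrt n\,D_1=\tfrac12Z_{n1}+o_p(1),\qquad \sqrt n\,D_2=-\tfrac12Z_{n2}+o_p(1). \tag{A.1}$$

(a) Take $B=(\frac12+D_2,\ \frac12-D_1)$, which converges in probability to $(\frac12,\frac12)$. The variable $D_2$ is independent of $\hat\theta_1$, the variable $D_1$ is independent of $\hat\theta_2$, and $\mathbb ED_1=\mathbb ED_2$. Therefore $\mathbb E(B\hat\theta)=\beta$. By (A.1),
$$\sqrt n\,(B\hat\theta-\beta)=BZ_n+\beta\sqrt n\,(D_2-D_1)\xrightarrow{d}(1-\beta)\,\frac{Z_1+Z_2}{2},$$
where $Z=(Z_1,Z_2)^\top$. This limit has variance $(1-\beta)^2\Omega$.

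(b) Take $B=(b_1,b_2)$ to be $(1,0)$ if $|D_1|<|D_2|$, to be $(0,1)$ if $|D_1|>|D_2|$, and to be $(\frac12,\frac12)$ otherwise. Assumption 2 holds, and
$$B\hat\theta-\beta=b_1(\hat p_1-\tfrac14)-b_2(\hat p_2-\tfrac14).$$
Exchanging the two Bernoulli samples preserves their joint law and reverses the sign of this bounded error. Its mean is therefore zero.

Since $|Z_1|\ne|Z_2|$ almost surely, (A.1) and continuous mapping show that $\sqrt n\,(B\hat\theta-\beta)$ converges in distribution to whichever of $Z_1$ and $Z_2$ is smaller in absolute value. This limit has mean zero. Because $Z_1+Z_2$ and $Z_1-Z_2$ are independent $N(0,2v)$ variables, its variance is
$$\mathbb E\min(Z_1^2,Z_2^2)=v-\tfrac12\,\mathbb E|Z_1+Z_2|\;\mathbb E|Z_1-Z_2|=v\Big(1-\frac2\pi\Big)=\Big(2-\frac4\pi\Big)\Omega .$$
∎

### A.3 Theorem 1 implies the Gauss–Markov theorem

Let $X$ have full column rank $d$, let $\Gamma$ be positive definite, and suppose that $LX=I_d$. The Gauss–Markov theorem asserts that
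$$L\Gamma L^\top\succeq(X^\top\Gamma^{-1}X)^{-1}.$$

Append zero rows to $X$, zero columns to $L$, and a diagonal identity block to $\Gamma$ until $X$ has $Jd$ rows for some $J\ge2$. Neither side of the inequality changes. Since $X$ and $K$ both have rank $d$, there is an invertible matrix $M$ with $MX=K$.

Apply Theorem 1(a) with $\hat\Sigma=\Sigma=M\Gamma M^\top$, $\hat\theta=K\beta+Z/\sqrt n$, and $B=LM^{-1}$. Then $BK=I_d$, $V_B=L\Gamma L^\top$, and $\Omega=(X^\top\Gamma^{-1}X)^{-1}$, which gives the inequality. ∎
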